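# Zero-One Laws Survive Symmetry Breaking: Random Node Features, Order-Invariant Logic and Constant-Depth Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Random node features allow a graph neural network (GNN) to tell all nodes apart. Can a single network use this ability to express a graph property that violates the zero-one law? We show that it cannot, provided it can be simulated by constant-depth circuits. Our main theorem is that a circuit of constant depth and polynomial size cannot distinguish two randomly labelled copies of one Erdős–Rényi graph from two independent graphs. Consequently, every isomorphism-invariant property in $\mathsf{AC}^0$ has probability within $n^{-\omega(1)}$ of zero or one. We deduce that order-invariant first-order logic obeys a zero-one law and admits almost sure quantifier elimination. We also treat GNNs of any order that combine max aggregation, hard attention and arbitrary discontinuous updates, followed by Lipschitz averaging layers. With random features and no condition on the weights, these networks uniformly approximate exactly the properties that obey a zero-one law.

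## 1 Introduction

Every first-order property holds on almost all graphs or on almost none [12, 13]. The reason is symmetry: a first-order formula cannot single out any node of a large random graph. Many models of computation do not share this weakness. A database query can use the order in which the data is stored, a circuit reads a labelled adjacency matrix, and a GNN can draw a random feature for each node [1, 23]. In each case the computation may break symmetry, but the property computed must not depend on how it was broken. Does the zero-one law still hold?

Adam-Day, Iliant and Ceylan [4] introduced zero-one laws as a way to bound the uniform expressive power of GNNs with random features. They asked which properties such networks can approximate at all graph sizes. Their theorems, and the later ones in [2, 3], use continuity or saturation to show that the output of the network converges, so that the effect of the random features disappears.

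This method fails for a network that uses its features as identifiers. With hard attention, a network can select the two nodes with the largest features and report whether they are adjacent. A higher-order network can evaluate any first-order sentence about an ordered graph, and the probabilities of such sentences need not converge [9].

We show that the zero-one law nevertheless holds for the *properties* that these models express.

1. **Circuits.** Polynomial-size constant-depth circuits distinguish isomorphic from independent random graphs with advantage at most $(\log n)^{O(1)}/n^2$ (Theorem 4.3). Every graph property they compute is almost constant at each size (Corollary 4.4).
2. **Logic.** Order-invariant first-order logic obeys a zero-one law over every relational signature. Each order-invariant formula is asymptotically almost surely equivalent to a quantifier-free formula (Theorem 4.8).
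3. **Networks.** For a broad class of discontinuous GNNs with random features, the uniformly approximable properties are exactly those that obey a zero-one law (Theorem 5.2).

Some restriction on the networks is necessary, since thresholding an exact edge count already violates the law. Section 6 discusses this boundary. Complete proofs are in the appendices.

## 2 Preliminaries

**Random graphs and structures.** A *signature* is a finite list of relation symbols. Each symbol has a positive arity and a probability in $(0,1)$, and is declared ordered or unordered. A structure $x$ on $[n]$ has a Boolean variable $x_e$ for each symbol and each tuple (or set) of distinct nodes of that arity. These nodes form the *support* of $e$. Under the distribution $\mu_n$ the variables are independent, and $x_e=1$ with the probability $r_e$ of its symbol. We write $a_0$ and $a$ for the smallest and largest arities.

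The Erdős–Rényi distribution $\mathbb G(n,r)$, for $0<r<1$, is the case of one unordered binary symbol. Relations with repeated entries are covered by using one symbol for each equality pattern.

For a permutation $\pi$ of $[n]$, the relabelled structure is $\pi x$. For $P\subseteq[n]$, the induced substructure, renumbered in increasing order, is $x[P]$.

**Circuits.** Circuits have AND and OR gates of unbounded fan-in over literals and constants. Size counts gates and wires. For positive integers $d,b$, a *$(d,b)$-circuit* has depth at most $d$ and size at most $n^b$. Logarithms are binary. The notation $\tilde O$ hides a factor $c(\log n)^c$. All hidden constants depend only on the signature and on parameters declared fixed.

**Order-invariant logic.** A first-order formula with an additional symbol $<$ is *order-invariant* if, on every finite structure and tuple, it has the same truth value for all linear orders $<$.

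**Selection layers.** As in [2, 3], we describe networks by terms with node variables. Each node $u$ receives an independent feature vector $\mathrm H(u)$ from an arbitrary fixed distribution. *Selection terms* are vector-valued and are generated by three rules.

- The feature $\mathrm H(u)$, the edge indicator $\mathrm E(u,v)$ and the indicator of $u=v$ are selection terms.
- Any Borel function of finitely many selection terms is a selection term.
- If $\tau(\bar u,v)$ is a selection term, so is $\operatorname{top}^j_v\tau$ for each fixed $j$. It lists, in decreasing order, the $j$ lexicographically largest members of the multiset $\{\!\{\tau(\bar u,v):v\in[n]\}\!\}$, padded with zeros if $n<j$.

Placing $\mathrm E(u,v)$ in the first coordinate gives priority to neighbours, and placing a score next gives hard attention. Selection terms therefore cover max and min aggregation, top-$j$ pooling, neighbour sampling and bounded counting, in networks of any order. Arithmetic is exact.

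**Averaging layers.** *Averaging terms* form the smallest class that contains the bounded scalar selection terms and is closed under:

- Lipschitz functions of finitely many terms;
- the maximum over a node variable $v$;
- the mean over $\{v:\chi(\bar u,v)=1\}$, where $\chi$ is a Boolean selection term and the empty mean is $0$.

All averaging terms are bounded. They include mean aggregation, mean readout and softmax attention with bounded scores.

**Networks.** A *network* $\mathcal M$ is an averaging term with values in $[0,1]$. It outputs $1$ with probability equal to that value. In particular, every Boolean selection term is a network. We write $\overline{\mathcal M}(G)$ for the probability of output $1$, averaged over the features, or $\overline{\mathcal M}(G,\bar u)$ if there are free variables.

## 3 Related work

The zero-one laws of [4] concern GCNs and networks with mean or sum aggregation, under non-degeneracy conditions on the weights. Convergence was extended to weighted means in [2], and to means combined with suprema in [3]. Both papers use Lipschitz connectives. Nerem et al. [20] show that, under a size-independent Lipschitz bound, random features can be replaced by finitely many colours, and they deduce non-universality. These results do not cover exact comparisons between features. Grohe [14] relates GNNs with random features to threshold circuits, and Soeteman et al. [25] study GNNs with node identifiers.

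Order-invariant first-order logic is strictly stronger than first-order logic, by an example of Gurevich (see [19]), although it is still local [15]. Without invariance, ordered random graphs have no convergence law [9]. Shelah [24] proved that the probabilities at consecutive sizes are nevertheless close, and Boppana and Spencer [8] obtained such smoothness from circuit complexity. We reuse that approach in Appendix B. Smoothness does not exclude a limit of $1/2$ or a slow oscillation, and we know of no earlier proof of the zero-one law for order-invariant sentences.

Constant-depth circuits that are themselves symmetric are closely tied to first-order logic [10]. We assume only that the function computed is invariant. Tal [26] bounds the correlation of $\mathsf{AC}^0$ with functions invariant under *all* permutations of the input bits, a much smaller class than graph properties.

The closest technical source is Rossman's lower bound for $k$-clique [21]. From it we take the idea of tracking small sets of nodes on which a gate depends, and of following these sets through a circuit of reduced fan-in. We combine this with a standard interpolation between independent and equal inputs. The new step is to use the interpolation to recover, at every layer, what a union bound over gates loses.

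## 4 Zero-one laws of symmetry-breaking models

### 4.1 Problem statement

**Definition 4.1.** An *invariant* is a function on structures that takes equal values on isomorphic structures. A Boolean invariant $\xi$ *obeys a zero-one law* if $\mathbb P_{\mu_n}(\xi=1)$ tends to $0$ or to $1$.

A zero-one law makes two claims: the invariant is almost constant at each large size, and the constant is the same at all such sizes. Circuits can satisfy only the first in general, because they may depend arbitrarily on $n$. For the second we use the fact that a formula or network can also be evaluated on a part of its input.

**Definition 4.2.** A function $M$ from structures to $[0,1]$ is *shallow* if for every $\epsilon>0$ there are $d,b$ with the following property. For every $n\ge2$ there is a random $(d,b)$-circuit $C$, reading a structure $x$ and the indicator bits of a set $P\subseteq[n]$, such that
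$$|\mathbb P_C(C(x,P)=1)-M(x[P])|\le\epsilon\qquad\text{for all }x\text{ and all }P\ne\emptyset .$$

### 4.2 Constant-depth circuits obey a zero-one law

Our main result says that a circuit cannot recognize a relabelled copy of a random structure.

**Theorem 4.3.** *Fix $d,b,K\in\mathbb N$. Let $x,x'\sim\mu_n$ and a uniform permutation $\pi$ be independent. Let $D$ be a $(d,b)$-circuit on pairs of structures, and put $q=\mathbb P(D(x,x')=1)$. Then*
$$\big|\mathbb P(D(x,\pi x)=1)-q\big|\le\tilde O(n^{-a_0})\sqrt q+O(n^{-K}).$$

**Corollary 4.4.** *Fix $d,b,K\in\mathbb N$, and let $C$ be a $(d,b)$-circuit on one structure drawn from $\mu_n$.*

1. *For every invariant $\xi$ with values in $[0,1]$, we have $|\operatorname{Cov}(C,\xi)|=\tilde O(n^{-a_0/2})$.*
2. *If $\xi$ is a Boolean invariant and $\mathbb P(C\ne\xi)\le n^{-K}$, then $\min\{\mathbb P(\xi=0),\mathbb P(\xi=1)\}=O(n^{-K})$.*

For graphs the first bound is $\tilde O(1/n)$. This is optimal up to logarithms: on $\mathbb G(n,1/2)$, a single edge has covariance of order $1/n$ with the majority of all edge variables.

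The second bound is strong enough for a union bound over polynomially many output bits. Hence an isomorphism-invariant fingerprint computed in $\mathsf{AC}^0$ takes one value on almost all graphs of a given size. With exact counting, by contrast, almost all graphs can be canonically labelled [6].

The proof follows the small sets of nodes on which the circuit depends in both inputs at once.

**Definition 4.5.** Let $h(x,z)$ be a function of two structures, possibly vector-valued, and let $U,W\subseteq[n]$. Starting from $(x,z)$, free the variables of $x$ supported in $U$ and those of $z$ supported in $W$. A variable is *relevant* if $h$, restricted to this subcube, depends on it. The pair $(U,W)$ is *essential for $h$ at $(x,z)$* if the supports of the relevant $x$-variables cover $U$, and those of the relevant $z$-variables cover $W$.

For $t\in[0,1]$, draw $x\sim\mu_n$ and form $y$ as follows. Independently for each $e$, set $y_e=x_e$ with probability $t$, and otherwise draw $y_e$ afresh. With $\pi$ uniform and independent, put
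$$A_v(h,t)=\mathbb E\,\#\{U:|U|=v,\ (U,\pi U)\text{ is essential for }h\text{ at }(x,\pi y)\}$$
and $A_v^*(h)=\sup_t A_v(h,t)$.

**Lemma 4.6.** *For fixed $d,b$ and $v\ge1$, every $(d,b)$-circuit $D$ satisfies $A_v^*(D)=\tilde O(n^{-v})$.*

At $t=0$ this holds because there are few essential pairs, and $\pi$ matches them only by chance. For other $t$ we use induction on depth. A union bound over the inputs of a gate gives the weaker estimate $\tilde O(n^{-v/2})$ for every $v$. However, $A_v$ can change with $t$ only through larger essential pairs. The weak estimate near size $2v$ therefore restores the strong estimate at size $v$, and the loss does not accumulate. Appendix A gives the details.

### 4.3 Order-invariant first-order logic obeys a zero-one law

We next compare different sizes.

**Theorem 4.7.** *Let $M$ be a shallow invariant, and put $p_n=\mathbb E_{\mu_n}M$.*

1. *We have $\operatorname{Var}_{\mu_n}M\to0$ and $p_{n+1}-p_n\to0$.*
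2. *Suppose that a Boolean invariant $\xi$ satisfies $|M-\xi|\le1/3$ on every structure. Then there is $\beta\in\{0,1\}$ such that $\mathbb P_{\mu_n}(\xi\ne\beta)=O(n^{-K})$ for every $K$.*

The rate in the second part allows us to treat all tuples of nodes simultaneously.

**Theorem 4.8.** *Every order-invariant first-order sentence obeys a zero-one law. More generally, for every order-invariant formula $\varphi(\bar u)$ there is a quantifier-free formula $\psi(\bar u)$, not using the order, such that for every $K$*
$$\mathbb P_{\mu_n}\big(\forall\bar u\ (\varphi(\bar u)\leftrightarrow\psi(\bar u))\big)=1-O(n^{-K}).$$

Thus order-invariant and ordinary first-order logic are almost everywhere equivalent in the sense of Hella, Kolaitis and Luosto [18].

## 5 Graph neural networks with random node features

We now return to the question of [4]. The first notion below is theirs, with $1/2$ replaced by a general edge probability.

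**Definition 5.1.** A network *uniformly $\delta$-approximates* a Boolean graph invariant $\xi$ on $\mathbb G(n,r)$ if, for every $n$, its output differs from $\xi(G)$ with probability at most $\delta$. The probability includes the choice of $G\sim\mathbb G(n,r)$. A network $\mathcal M$ *expresses* a Boolean query $\xi(G,\bar u)$ if $|\overline{\mathcal M}(G,\bar u)-\xi(G,\bar u)|\le1/3$ for all $G$ and $\bar u$.

**Theorem 5.2.** *Fix $r\in(0,1)$, let $G\sim\mathbb G(n,r)$, and consider the networks of Section 2.*

1. *Every graph-level network satisfies $\operatorname{Var}\overline{\mathcal M}(G)\to0$. Its error probability on any Boolean invariant is at least that of the best constant guess at size $n$, minus $o(1)$.*
2. *A Boolean invariant has a uniformly $\delta$-approximating network for every $\delta>0$ if and only if it obeys a zero-one law.*
3. *If a network expresses a query, then one quantifier-free formula agrees with that query on all tuples of $G$, with probability $1-O(n^{-K})$ for every $K$.*

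In particular, an expressible node classifier eventually gives all nodes the same label with high probability. An expressible link predictor uses only whether the two nodes are equal or adjacent.

The proof shows that $\overline{\mathcal M}$ is a shallow invariant. Once the features are fixed, a selection term can take only polynomially many values, whatever its update functions are. These values can be built into a circuit, and means can be estimated by sampling.

## 6 Limitations, discussion, and outlook

Our networks do not include unrestricted sums, or discontinuities applied after a mean. Such networks can test whether the edge density exceeds $1/2$, a property whose probability on $\mathbb G(n,1/2)$ tends to $1/2$. Theorem 5.2 is therefore false for them, and we do not characterize their power.

We also do not claim that the acceptance probability of every network converges. Ordering the nodes by their features turns the non-convergent sentence of [9] into a selection term. Our results imply that this network does not express any property.

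Polynomial size cannot be relaxed to $n^{O(\log n)}$. Let $P_n$ be the probability that $\mathbb G(n,1/2)$ has a $k$-clique, and take the least $n$ with $P_n\ge1/2$. The first moment bound gives $k=O(\log n)$. Deleting a random node gives $P_{n-1}\ge(1-k/n)P_n$. Hence $P_n\to1/2$ as $k\to\infty$, although the property has depth-two circuits of size $n^{O(\log n)}$.

We leave open whether the law holds for all sizes $n^{o(\log n)}$, and whether Theorem 4.8 extends to $\mathbb G(n,n^{-\alpha})$ for irrational $\alpha$. Theorem 4.7 may also be useful for other models with auxiliary randomness, such as the randomized logics of [11].

## Appendix A. Proof of the zero-one law for circuits

We use the following form of the switching lemma. Here $\mathrm{DT}$ denotes decision tree depth.

**Theorem A.1** ([17, 22]). *There is an absolute constant $c_0\ge1$ with the following property. Let $f$ have a circuit of depth $d$ and size at most $s$, where $s\ge2$, and put $L=(c_0\log s)^d$. Let the restriction $\rho$ independently leave each variable free with probability $p$, and otherwise fix it to a uniform bit. Then $\mathbb P(\mathrm{DT}(f|_\rho)\ge j)\le(pL)^j$ for all $j\ge1$.*

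Fix a $(d,b)$-circuit $D$. We may assume that $n$ is large. Replace each gate by a tree of gates of the same type, with fan-in at most $\lceil n^{1/4}\rceil$ and depth at most $4b$. The new circuit has depth at most $4bd$. Each of its gates computes a function that has a $(d,b)$-circuit, so Theorem A.1 applies to all of them with one value $L=\tilde O(1)$.

The *height* of a gate is the length of the longest path from it to a literal or constant. We count literals and constants as gates of height $0$. A *bundle* of width $w$ and height $\ell$ is a tuple of at most $w$ gates of height at most $\ell$, viewed as a vector-valued function.

Let $c_v$ be the number of variables of one structure that are supported in a given $v$-set. Put $\theta=\min_e\min\{r_e,1-r_e\}$. Neither quantity depends on $n$. Let $N_v(h)$ be the number of pairs $(U,W)$ with $|U|=|W|=v$ that are essential for $h$ at $(x,z)\sim\mu_n\times\mu_n$.

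**Lemma A.2.** *For fixed $v,w\ge1$, every bundle $h$ of width $w$ satisfies $\mathbb E[N_v(h)^2]=\tilde O(1)$. Moreover,*
$$A_v(h,0)=\mathbb E N_v(h)\Big/\binom nv=\tilde O(n^{-v}).\tag{1}$$

*Proof.* Put $p=2^{-4v-1}/L$. Generate $(x,z)$ in three stages.

1. Leave each variable free with probability $\theta$. Otherwise fix it, choosing the value $1$ with probability $(r_e-\theta/2)/(1-\theta)$.
2. Apply the restriction of Theorem A.1 to the free variables. Call the combined restriction $\rho$.
3. Fill the remaining variables with uniform bits.

The result has law $\mu_n\times\mu_n$. Conditional on $(x,z)$, the variables were left free by $\rho$ independently, each with probability at least $p\theta/2$.

Let $Y$ be the number of variables on which $h|_\rho$ depends. Then $Y\le\sum_{g\in h}2^{\mathrm{DT}(g|_\rho)}$. Theorem A.1, applied after the first stage, gives
$$\mathbb E\,2^{4v\,\mathrm{DT}(g|_\rho)}\le1+\sum_{j\ge1}2^{4vj}(pL)^j=2 .$$
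Hence $\mathbb E Y^{4v}\le2w^{4v}$.

The quantity $N_v(h)^2$ counts quadruples $(U,W,U',W')$ formed by two essential pairs. Say that such a quadruple *survives* if $\rho$ leaves free all variables of its two subcubes. There are at most $4c_v$ of these variables. If the quadruple survives, every node of its four sets lies in the support of a variable on which $h|_\rho$ depends. So at most $(aY)^{4v}$ quadruples survive, and
$$(p\theta/2)^{4c_v}\,\mathbb E[N_v(h)^2]\le2(aw)^{4v}.$$
This proves the first claim.

At $t=0$, the pair $(x,\pi y)$ has law $\mu_n\times\mu_n$ and is independent of $\pi$. Each essential pair $(U,W)$ therefore satisfies $W=\pi U$ with probability $1/\binom nv$. This gives (1). ∎

The next lemma shows that dependence on $t$ is carried by larger essential pairs.

**Lemma A.3.** *For every function $h$ of two structures and all fixed $V>v\ge1$,*
$$A_v^*(h)\le O(1)\Big(\sum_{j=v}^{V-1}A_j(h,0)+\sum_{j=V}^{V+a-1}A_j^*(h)\Big).\tag{2}$$
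*Furthermore,*
$$|\mathbb E D(x,\pi x)-\mathbb E D(x,x')|\le O(1)\sum_{j=1}^{a}A_j^*(D).\tag{3}$$

*Proof.* For a function $\Phi(x,y)$, let $\Phi^{\alpha\beta}$ be its value after setting $x_e=\alpha$ and $y_e=\beta$, and put
$$\Delta_e\Phi=\Phi^{11}-\Phi^{10}-\Phi^{01}+\Phi^{00}.$$
The pairs $(x_e,y_e)$ are independent. The derivative in $t$ of the law of one pair is $r_e(1-r_e)$ at $00$ and $11$, and is $-r_e(1-r_e)$ at $01$ and $10$. Thus
$$\frac{d}{dt}\mathbb E\Phi=\sum_e r_e(1-r_e)\,\mathbb E\Delta_e\Phi.\tag{4}$$

Fix $\pi$ and a $v$-set $U$. Let $\Phi(x,y)$ indicate that $(U,\pi U)$ is essential for $h$ at $(x,\pi y)$. It is determined by the restriction of $h$ to the corresponding subcube. In particular, $\Delta_e\Phi=0$ if $e$ is supported in $U$.

Suppose that $\Delta_e\Phi(x,y)\ne0$, and let $U'$ be the union of $U$ and the support of $e$. Then $v<|U'|\le v+a$. We claim that $(U',\pi U')$ is essential at $(x,\pi y)$. Its subcube contains the four subcubes for $(U,\pi U)$ obtained by setting $x_e$ and $y_e$.

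- At least one $\Phi^{\alpha\beta}$ equals $1$. So the relevant variables in the larger subcube cover $U$ and $\pi U$.
- For some $\beta$ we have $\Phi^{0\beta}\ne\Phi^{1\beta}$. The restrictions of $h$ to these two parallel subcubes then differ, so $x_e$ is relevant in the larger subcube.
- In the same way, the variable $(\pi y)_{\pi e}=y_e$ is relevant.

This proves the claim.

Each $U'$ arises from at most $2^{v+a}c_{v+a}$ pairs $(U,e)$, and $|\Delta_e\Phi|\le2$. Sum (4) over $U$, average over $\pi$ and integrate in $t$. We obtain
$$A_v^*(h)\le A_v(h,0)+O(1)\sum_{j=v+1}^{v+a}A_j^*(h).$$
Substituting this inequality into itself for every index below $V$ gives (2).

For (3), apply (4) to $\Phi(x,y)=D(x,\pi y)$. If $\Delta_e\Phi\ne0$ and $U$ is the support of $e$, then $(U,\pi U)$ is essential for $D$. Each $U$ is the support of at most $c_a$ variables. Average over $\pi$ and integrate from $0$ to $1$. ∎

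We can now prove the key lemma.

*Proof of Lemma 4.6.* We prove the following statement by induction on $\ell\le4bd$:

> For all fixed $v,w\ge1$, every bundle $h$ of width $w$ and height $\ell$ satisfies $A_v^*(h)=\tilde O(n^{-v})$, uniformly in $h$.

If $\ell=0$, then $h$ depends on at most $w$ variables. Hence $A_j^*(h)=0$ for $j>aw$. Apply (2) with $V=\max\{v,aw\}+1$, and then (1).

Now assume the statement for $\ell$, and let $h$ have width $w$ and height $\ell+1$. Let $\mathcal I$ consist of the inputs to the gates of $h$, together with the members of $h$ of height $0$. Then $h$ is a function of the gates in $\mathcal I$. These have height at most $\ell$, and $|\mathcal I|\le w\lceil n^{1/4}\rceil$.

Suppose that $(U,W)$ is essential for $h$, with $|U|=|W|=j$. For each node of $U$ choose a relevant $x$-variable whose support contains it, and do the same for $W$ with $z$-variables. Each chosen variable is relevant, in the same subcube, for some gate in $\mathcal I$. So $(U,W)$ is essential for some bundle $h'\in\mathcal I^{2j}$. By the induction hypothesis with width $2j$, for every fixed $j$,
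$$A_j^*(h)\le\sum_{h'\in\mathcal I^{2j}}A_j^*(h')\le\big(w\lceil n^{1/4}\rceil\big)^{2j}\,\tilde O(n^{-j})=\tilde O(n^{-j/2}).\tag{5}$$

Apply (2) with $V=2v$. The first sum is $\tilde O(n^{-v})$ by (1), and the second is $\tilde O(n^{-v})$ by (5). This completes the induction. The lemma is the case in which $h$ is the output gate. ∎

*Proof of Theorem 4.3.* Take $V=K+a+1$. Combining (3), (2), (1) and Lemma 4.6 gives
$$\big|\mathbb P(D(x,\pi x)=1)-q\big|\le O(1)\sum_{v=1}^{V-1}\frac{\mathbb E N_v(D)}{n^v}+O(n^{-K}).$$
The terms with $v<a_0$ vanish, because no variable is supported in such a small set.

Whether a nonempty pair $(U,W)$ is essential depends only on the variables outside its subcube. If it is essential, then $D$ is not constant on the subcube. Conditional on the outside variables, $D$ then equals $1$ with probability at least $\theta^{2c_v}$. Summing over pairs and using Cauchy–Schwarz and Lemma A.2, we get
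$$\mathbb E N_v(D)\le\theta^{-2c_v}\,\mathbb E[D\,N_v(D)]\le\theta^{-2c_v}\sqrt{q\,\mathbb E[N_v(D)^2]}=\tilde O(1)\sqrt q .$$
The theorem follows. ∎

*Proof of Corollary 4.4.* Put $p=\mathbb E C$ and $C^{\rm sym}(x)=\mathbb E_\pi C(\pi x)$. The function $C^{\rm sym}$ is the orthogonal projection of $C$ onto the invariants in $L^2(\mu_n)$. Apply Theorem 4.3 to $D(x,z)=C(x)\wedge C(z)$, for which $q=p^2$. This gives
$$\operatorname{Var}C^{\rm sym}=\mathbb E[C(x)C(\pi x)]-p^2\le\tilde O(n^{-a_0})\,p+O(n^{-K}).\tag{6}$$

For the first part, take $K=a_0$. Since $\operatorname{Cov}(C,\xi)=\operatorname{Cov}(C^{\rm sym},\xi)$, the bound follows from Cauchy–Schwarz.

For the second part, negate $C$ and $\xi$ if necessary so that $p\le1/2$. Since $\xi(x)=\xi(\pi x)$, we have $\mathbb P(C(x)\ne C(\pi x))\le2n^{-K}$. Hence $\mathbb E[C(x)C(\pi x)]\ge p-2n^{-K}$, and (6) yields
$$p/2\le p-p^2\le o(1)\,p+O(n^{-K}).$$
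Thus $p=O(n^{-K})$, and $\mathbb P(\xi=1)\le p+n^{-K}$. ∎

## Appendix B. Proof of the zero-one law for order-invariant logic

*Proof of Theorem 4.7.* Fix $\epsilon>0$ and take the random circuits of Definition 4.2.

First set $P=[n]$. Then $M$ is uniformly within $\epsilon$ of $\mathbb E_C C$. As $M$ is invariant, it is also uniformly within $\epsilon$ of $\mathbb E_C C^{\rm sym}$. By (6) and the triangle inequality, its standard deviation is at most $\epsilon+o(1)$. Since $\epsilon$ is arbitrary, $\operatorname{Var}M\to0$.

To compare consecutive sizes we use the average sensitivity bound of [7], in the following form. For a function $f$ as in Theorem A.1, the expected number of sensitive bits at a uniform input is at most $2L$. Indeed, take $p=1/(2L)$. Each sensitive bit is left free with probability $p$, the number of free sensitive bits is at most $\mathrm{DT}(f|_\rho)$, and $\mathbb E\,\mathrm{DT}(f|_\rho)\le1$.

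Now take the random circuit for $2n+1$ nodes, and let $x\sim\mu_{2n+1}$. Apply the sensitivity bound to $P\mapsto C(x,P)$ for each fixed $C$ and $x$. With $P$ uniform, this gives
$$\sum_{i=1}^{2n+1}\mathbb E\,\big|C(x,P\cup\{i\})-C(x,P\setminus\{i\})\big|=\tilde O(1).$$
The event $|P\setminus\{i\}|=n$ has probability $\binom{2n}{n}4^{-n}\ge1/(2\sqrt n)$. Conditional on it, the two circuit values have means within $\epsilon$ of $p_{n+1}$ and $p_n$. Therefore
$$|p_{n+1}-p_n|\le2\epsilon+\tilde O(n^{-1/2}).$$
This proves the first part.

For the second part take $\epsilon=1/10$. On each input, the random circuit computes $\xi(x[P])$ with probability at least $2/3-1/10>1/2$. For any $K$, the majority of $O(\log n)$ independent copies errs with probability at most $n^{-K}$. Every function of $O(\log n)$ bits has a depth-two circuit of polynomial size, so this majority still has constant depth and polynomial size.

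It follows that $\xi$ is shallow. Writing $q_n=\mathbb P_{\mu_n}(\xi=1)$, the first part gives $q_{n+1}-q_n\to0$. By averaging, some fixed circuit also agrees with $\xi$ outside a set of $\mu_n$-measure at most $n^{-K}$. Corollary 4.4 then gives $\min\{q_n,1-q_n\}=O(n^{-K})$. A sequence with these two properties eventually stays near one of $0$ and $1$, and converges to it at the stated rate. ∎

*Proof of Theorem 4.8.* Let $\varphi$ be an order-invariant sentence. Interpret $<$ as the natural order on $[n]$, and expand each quantifier into an AND or an OR, restricted to $P$ by the indicator bits. This gives a circuit of constant depth and polynomial size that evaluates $\varphi$ on $x[P]$. So $\varphi$ defines a shallow Boolean invariant, and Theorem 4.7(2) applies.

Now let $\varphi$ have free variables $\bar u$. Fix an *atomic type*: the equalities and relations that hold among the entries of $\bar u$. Call the distinct entries *roots*. The remaining variables form a random structure on the other nodes, in a larger signature. That signature has one symbol for each way of placing roots in an original symbol while leaving at least one position open.

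The formula $\varphi(\bar u)$ defines an invariant of this structure. It is shallow by the same construction, with the roots always present and placed first in the order. By Theorem 4.7(2), it equals a constant depending only on the type, except with probability $O(n^{-K})$ for every $K$.

Let $\psi$ be the disjunction of the types whose constant is $1$. There are finitely many types and at most $n^{|\bar u|}$ tuples, so a union bound completes the proof. ∎

## Appendix C. Proof of the characterization for networks with random features

The simulation below uses two familiar ideas: listing the possible values of a hard-attention computation [16], and approximate counting by sampling [5].

**Lemma C.1.** *For every graph-level network $\mathcal M$, the function $\overline{\mathcal M}$ is a shallow invariant. The same holds for a network with free variables, once an atomic type is fixed and the roots are absorbed into the signature.*

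*Proof.* Invariance holds because the features are independent and identically distributed. To prove shallowness, first fix the features of all $n$ nodes. Terms are evaluated on $G[P]$, with their free variables in $P$. All depth and size bounds below are independent of the features.

*Selection terms.* We claim that each selection term $\tau$ takes its values in a set of polynomial size that depends only on the features. We also claim that, for each tuple $\bar u$ and value $c$, the condition $\tau(\bar u)=c$ has a circuit of constant depth and polynomial size.

Both claims are immediate for atomic terms. For a function of several terms, take an OR over the polynomially many tuples of argument values that it maps to $c$.

For $\operatorname{top}^j_v\tau$, take an OR over all $i\le j$, distinct nodes $v_1,\dots,v_i$, and values $\gamma_1\ge\dots\ge\gamma_i$ that give the required list. For each choice, check that the nodes $v_l$ lie in $P$ and that $\tau(\bar u,v_l)=\gamma_l$. If $i<j$, check that $P$ has no other nodes. If $i=j$, check that every other node in $P$ has value at most $\gamma_j$. This adds constant depth and keeps the size polynomial.

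*Averaging terms.* We claim that for each averaging term $\tau$, each $\epsilon>0$ and each $K$, random circuits of constant depth and polynomial size compute an estimate of $\tau(\bar u)$ with the following properties. The estimate lies in a fixed finite set and is given in one-hot form. On each input, it is within $\epsilon$ of $\tau(\bar u)$ except with probability at most $n^{-K}$.

For a bounded selection term, round its exact value. For a Lipschitz function, estimate its arguments with sufficient accuracy and use a finite table. For a maximum, estimate all $n$ values and take the largest estimate at a node in $P$. Union bounds are absorbed by increasing $K$ in the induction hypothesis.

For a mean over $\{v\in P:\chi(\bar u,v)=1\}$, note that $\chi$ is computed exactly. Return $0$ if the set is empty. Otherwise use $m=O(\log n)$ independent uniform orders of $[n]$, built into the random circuit, and select the first member of the set in each order. Each selection has constant depth, and the selected nodes are independent and uniform in the set.

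By Hoeffding's inequality, for a large enough constant in $m$, the average of their true values is within $\epsilon/3$ of the mean except with probability at most $n^{-K}/2$. By induction, we may estimate all these values within $\epsilon/3$ with the same total failure probability. The average of the estimates, rounded within $\epsilon/3$, is a function of $O(\log n)$ bits. It therefore has a depth-two circuit of polynomial size. This proves the claim.

*The output.* Compare the final estimate with an independent uniform threshold in $[0,1]$. The resulting random Boolean circuit accepts with probability within $\epsilon+n^{-K}$ of the value of the network.

Thus, for every choice of features, the value of the network as a function of $(G,P)$ is uniformly within $\epsilon+n^{-K}$ of the convex hull of the $(d,b)$-circuits, for some fixed $d,b$. The functions with this property form a closed convex set, so the average over the features also has it. That average is $\overline{\mathcal M}(G[P])$. Since $\epsilon$ and $K$ are arbitrary, $\overline{\mathcal M}$ is shallow.

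With roots, use the same construction and keep the roots present. ∎

*Proof of Theorem 5.2.* The variance statement follows from Lemma C.1 and Theorem 4.7(1). Put $p_n=\mathbb E\overline{\mathcal M}(G)$, and $q_n=\mathbb P(\xi(G)=1)$ for a Boolean invariant $\xi$. The error probability of the network is
$$\mathbb E\big[\overline{\mathcal M}(1-\xi)+(1-\overline{\mathcal M})\xi\big]=p_n(1-q_n)+(1-p_n)q_n+o(1).\tag{7}$$
This is at least $\min\{q_n,1-q_n\}-o(1)$, which proves the first part.

For the second part, suppose that $\mathcal M$ uniformly $\delta$-approximates $\xi$, with $\delta<1/2$. By (7),
$$(1-2p_n)(1-2q_n)\ge1-2\delta-o(1).$$
Both factors lie in $[-1,1]$. So for large $n$ they have the same sign, and each has absolute value at least $1-2\delta-o(1)$. Since $p_{n+1}-p_n\to0$, that sign is eventually constant. Hence $\limsup q_n\le\delta$ or $\liminf q_n\ge1-\delta$. If such a network exists for every $\delta>0$, then $q_n$ tends to $0$ or to $1$.

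For the converse we use a size cut-off, as in [4, Theorem 5.2]. Suppose that $\xi$ obeys a zero-one law with limiting value $\beta$. Choose $N$ such that $\mathbb P(\xi\ne\beta)\le\delta$ for all $n>N$. Use uniform features on $[0,1]$, which are almost surely distinct and positive, and form the selection term
$$\operatorname{top}^{N+1}_u\Big(\mathrm H(u),\ \operatorname{top}^N_v\big(\mathrm E(u,v)\,\mathrm H(v)\big)\Big).$$
Its last entry is zero exactly when $n\le N$. In that case it lists the feature of every node together with the features of its neighbours, and so determines $G$ up to isomorphism. Apply a Boolean Borel function that returns $\xi(G)$ in this case and $\beta$ otherwise. The resulting network uniformly $\delta$-approximates $\xi$.

For the third part, apply Lemma C.1 and Theorem 4.7(2) to each atomic type. A union bound over tuples, as in the proof of Theorem 4.8, gives the required quantifier-free formula. ∎
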